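\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{pf}{\noindent\textit{Proof:}\ }{\ $\Box$\medskip}

\newcommand{\inter}[2]{\ensuremath{[#1\!:\!#2]}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\mean}{\mathsf{mean}}
\newcommand{\opt}{\mathsf{e}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\best}{\mathsf{best}}
\newcommand{\cross}{\mathsf{cross}}
\newcommand{\due}{\mathsf{due}}

\floatstyle{plain}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}

\begin{document}

\begin{center}
\textbf{\Large Optimal Reduced Isotonic Regression without SMAWK}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\subsubsection*{Abstract}
A reduced isotonic regression is a best fit among the nondecreasing functions with at most $b$ steps.
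Hardwick and Stout showed that for $n$ weighted values and the $L_2$ metric it can be found in $\Theta(n+bm)$ time, where $m$ counts the steps of the ordinary isotonic regression.
Their proof, like the other published routes to this bound, depends on the multilevel matrix search known as SMAWK.
We give a self-contained proof that does not.
Each stage of the dynamic program uses one list of candidates and one rule: when two neighbors are out of order, delete the first or postpone the second.
Postponing as far as a binary search allows gives $O(n+bm\log m)$ time.
Limiting a candidate's $k^\mathrm{th}$ search to $2^k$ positions gives $O(n+bm)$.
\medskip

\noindent
\textbf{Keywords}: reduced isotonic regression, step function, dynamic programming, amortized analysis, k-means clustering

\section{Introduction}

Write \inter{i}{j} for the integers from $i$ to $j$, and let $y_1,\ldots,y_n$ be real values with nonnegative weights $w_1,\ldots,w_n$.
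The \textit{error} of a function $f$ on \inter{1}{n} will mean its squared $L_2$ error,
$$
\|y-f\|^2=\sum_{i=1}^n w_i\,(y_i-f(i))^2 .
$$
Call $f$ \textit{isotonic} if it is nondecreasing, and a \textit{$b$-step function} if its domain can be cut into at most $b$ intervals on each of which it is constant.
Minimizing the error over isotonic functions gives the \textit{isotonic regression}.
Minimizing over $b$-step functions gives an \textit{optimal $b$-step approximation}, and imposing both conditions gives an \textit{optimal $b$-step reduced isotonic regression}.
As in~\cite{HS}, the maximal intervals on which the isotonic regression is constant are its \textit{pieces}, and $m$ is their number.

Fisher~\cite{Fisher} computed $b$-step approximations by dynamic programming in $\Theta(bn^2)$ time.
Haiminen, Gionis and Laasonen~\cite{HGL} showed that a reduced regression never needs to split a piece, and so obtained one in $\Theta(n+bm^2)$ time; see also~\cite{GHZ}.
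Hardwick and Stout~\cite{HS} lowered this to $\Theta(n+bm)$, which is the theorem we prove.

The shortest earlier proof we know combines the result of Haiminen et al.\ with Wu's algorithm for sorted data~\cite{Wu}, reviewed in~\cite{Gronlund}.
Its plan is the same as that of~\cite{HS}.
One proves a Monge inequality, completes the triangular table of costs to a totally monotone matrix, and applies the SMAWK algorithm~\cite{SMAWK}.
That algorithm builds a nested sequence of submatrices by alternately discarding columns and rows, and then returns through the sequence to interpolate the discarded rows.
The recent algorithm of Chi and Lian~\cite{ChiLian} is faster for large $b$ but calls SMAWK.
Ding's parallel matrix search~\cite{Ding} could be substituted for SMAWK, but is more elaborate.

Section~\ref{sec:Steps} replaces all of this machinery by Algorithm~\ref{alg:list}, which has no recursion, submatrices or interpolation, and never reconsiders a candidate it has discarded.
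Its closest relatives are the $O(n\log n)$ algorithms of Hirschberg and Larmore~\cite{HL} and Galil and Giancarlo~\cite{GG}, which also keep a list of candidates and use binary search to find where each overtakes its neighbor.
What we believe to be new is that such a method becomes linear if each search is cut short and resumed only when necessary.
Section~\ref{sec:Reduced} derives everything needed about pieces from one identity, so no cited result is used without proof.

Arithmetic operations and comparisons take unit time.
We assume from now on that the weights are positive.
Points of weight zero can be removed, which does not increase $m$, and later attached to an adjacent step; if no points remain, any constant is optimal.

\section{Approximation by Step Functions}\label{sec:Steps}

Let $W(i,j)$ be the total weight of \inter{i}{j} and $\mean(i,j)$ its weighted mean.
The mean is the best constant on this interval, and we denote its error there by $\err(i,j)$.
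Prefix sums of $w_i$, $w_iy_i$ and $w_iy_i^2$ take $O(n)$ time to compute, and give each of these quantities in constant time.

\subsection{Arbitrary Data}

Let $\opt(j,c)$ be the least error of a $c$-step function on \inter{1}{j}, so that $\opt(0,c)=0$ and $\opt(j,1)=\err(1,j)$.
For $c\geq 2$, considering each possible last step \inter{i}{j} gives Fisher's recurrence
$$
\opt(j,c)=\min_{1\leq i\leq j}\cost(i,j),
\qquad\text{where}\quad
\cost(i,j)=\opt(i-1,c-1)+\err(i,j).
$$
We call $i$ a \textit{candidate}, and write $\best(j)$ for the smallest candidate attaining the minimum.
\textit{Stage} $c$ consists of finding $\best(j)$, and thus $\opt(j,c)$, for all $j\in\inter{1}{n}$.
After stages $2,\ldots,b$, following the stored choices back from $n$ produces an optimal $b$-step approximation in $O(n)$ time.

\subsection{Isotonic Data}

For the rest of Section~\ref{sec:Steps} suppose that $y_1\leq\cdots\leq y_n$, and fix a stage.
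We need only one fact about the costs: once a candidate is cheaper than an earlier one, it stays cheaper.
The reasoning is that of~\cite{HS}, made explicit by a standard formula which is used similarly in~\cite{ChiLian}.

\begin{proposition}\label{prop:cross}
If $h<i$, then $\cost(h,j)-\cost(i,j)$ is nondecreasing in $j\in\inter{i}{n}$.
\end{proposition}
\begin{pf}
The error of a constant $z$ on \inter{i}{j+1} is
$$
\err(i,j)+W(i,j)\,(z-\mean(i,j))^2+w_{j+1}\,(z-y_{j+1})^2 .
$$
Minimizing over $z$ gives
$$
\cost(i,j+1)-\cost(i,j)=\frac{(y_{j+1}-\mean(i,j))^2}{1/w_{j+1}+1/W(i,j)} .
$$
Replacing $i$ by $h$ cannot decrease the right side, since $\mean(h,j)\leq\mean(i,j)\leq y_{j+1}$ and $W(h,j)>W(i,j)$.
\end{pf}

For $h<i$, let $\cross(h,i)$ be the least $j\in\inter{i}{n}$ with $\cost(i,j)<\cost(h,j)$, or $n+1$ if there is none.
These crossing points are not stored.
For any $t\geq i$, a constant-time \textit{test} decides whether $\cross(h,i)\leq t$.
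If $t>n$ the answer is yes, and otherwise, by Proposition~\ref{prop:cross}, it suffices to compare the two costs at $t$.

The next two subsections use such tests to carry out a stage in $O(n\log n)$ and then $O(n)$ time.
Since successive steps of isotonic data have nondecreasing means, this will prove

\begin{theorem}\label{thm:isotonic}
For $n$ isotonic weighted values and $b\leq n$, an optimal $b$-step approximation, which is itself isotonic, can be found by Algorithm~\ref{alg:list} in $O(bn\log n)$ time using rule~(\ref{eqn:full}), and in $O(bn)$ time using rule~(\ref{eqn:cap}).
\end{theorem}

\subsection{Using Crossing Points}

Algorithm~\ref{alg:list} keeps the candidates in increasing order in a doubly linked list $L$, whose first member is the \textit{head}.
Each candidate $i$ has a \textit{due date} $\due(i)$, before which it will not be needed.
Neighbors $h<i$ in $L$ form a \textit{violation} if $\due(h)\geq\due(i)$.
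The $j^\mathrm{th}$ iteration of the outer loop is \textit{round} $j$.

\begin{algorithm}
\begin{tabbing}
\hspace{0.7in}\=\hspace{0.3in}\=\hspace{0.3in}\=\kill
\> $L=(1,\ldots,n)$;\quad $\due(i)=i$ \textsf{for all} $i$\\
\> \textsf{for} $j=1$ \textsf{to} $n$\\
\>\> \textsf{report the head of} $L$ \textsf{as} $\best(j)$\textsf{, and set its due date to} $j+1$\\
\>\> \textsf{while there is a violation} $(h,i)$\\
\>\>\> $t=\due(h)$\\
\>\>\> \textsf{if} $\cross(h,i)\leq t$ \textsf{then delete} $h$\\
\>\>\> \textsf{else postpone} $i$\textsf{: set} $\due(i)$ \textsf{to a value in} \inter{t+1}{\cross(h,i)}
\end{tabbing}
\vspace*{-0.15in}
\caption{One stage for isotonic data. The new due date is given by (\ref{eqn:full}) or (\ref{eqn:cap}).}\label{alg:list}
\hrulefill
\end{algorithm}

There is never more than one violation, and it can be located in constant time.
Changing the head's date can create one only between the head and its neighbor.
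Deleting $h$ can leave one only between $i$ and its new left neighbor, and postponing $i$ can leave one only between $i$ and its right neighbor.
Thus a round postpones the second, third, \ldots\ members of the list it began with, once each and in that order, until it stops.
A head remains the head until it is deleted, and is never postponed.
Consequently:
\begin{itemize}
\item[$(*)$] Whenever $i$ is postponed, every candidate before it in $L$, except the head, has already been postponed in that round.
\end{itemize}
There are fewer than $n$ deletions, so the time is $O(n)$ plus the time spent on postponements.

\begin{proposition}\label{prop:correct}
However the new due dates are chosen, Algorithm~\ref{alg:list} reports every $\best(j)$ correctly.
\end{proposition}
\begin{pf}
We show that at the beginning of round $j$
\begin{enumerate}
\item[a)] the due dates are at least $j$ and strictly increase along $L$, and
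\item[b)] for each $u\in\inter{j}{n}$, $\best(u)$ is in $L$ and has due date at most $u$.
\end{enumerate}
Both hold for $j=1$.
Together they force $\best(j)$ to be the head, with due date $j$.
Once this date is raised, all dates are at least $j+1$ and b) still holds for $u>j$.
Dates only increase, so in the inner loop $t\geq\due(i)\geq i$, as a test requires.

A deletion preserves b): if $h=\best(u)$ for some $u>j$, then $u\geq t\geq\cross(h,i)$, so $i$ would be cheaper than $h$ at $u$.
A postponement also preserves b): if $i=\best(u)$, then $i$ is strictly cheaper than $h$ at $u$, so $u\geq\cross(h,i)$.
When no violation remains, a) holds for $j+1$.
\end{pf}

The obvious way to postpone $i$ is to use binary search and set
\begin{equation}\label{eqn:full}
\due(i)=\cross(h,i).
\end{equation}
Call a postponement of $i$ \textit{final} if $i$ is never postponed again, and \textit{exact} if it is not final and its new date is $\cross(h,i)$.
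We say that the left neighbor $h$ \textit{causes} the postponement.

\begin{proposition}\label{prop:exact}
However the new due dates are chosen, each candidate causes at most one exact postponement, and it is not the head when it does so.
\end{proposition}
\begin{pf}
Suppose $h$ causes an exact postponement of $i$.
Since $i$ is postponed again, it is later the right member of another violation.
Until the first such violation, $h$ and $i$ remain neighbors and $\due(i)=\cross(h,i)$.
That violation has $t\geq\cross(h,i)$, so $h$ is deleted before it can cause another postponement.
If $h$ were the head then $i$ would now become the head, and could not be postponed again.
\end{pf}

Under rule~(\ref{eqn:full}) every postponement is final or exact.
Hence there are at most $2n$ of them, and a stage takes $O(n\log n)$ time.

\subsection{Using Capped Searches}

A long search is wasted on a candidate that is about to be deleted.
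We therefore allow long searches only to candidates that have survived short ones.
When $i$ is postponed for the $k^\mathrm{th}$ time, set
\begin{equation}\label{eqn:cap}
\due(i)=\min\{\cross(h,i),\ t+2^k\}.
\end{equation}
This is one of the $2^k$ values in the \textit{window} \inter{t+1}{t+2^k}, so binary search finds it with $k$ tests.
For example, if all crossing points are $n+1$, the due dates $1,2,3,\ldots$ become $2,4,6,\ldots$ in round~1 and $4,8,12,\ldots$ in round~3.
The searches get longer, but there is room for only half as many candidates each time.

\begin{proposition}\label{prop:linear}
Under rule~(\ref{eqn:cap}), Algorithm~\ref{alg:list} takes $O(n)$ time.
\end{proposition}
\begin{pf}
A candidate's $k^\mathrm{th}$ postponement has \textit{rank} $k$.
It suffices to show that the ranks of all postponements sum to $O(n)$.
Call a postponement \textit{capped} if it is neither final nor exact.
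Its new date is the right end of its window, so that window lies in \inter{2}{n+1}.

We claim that capped postponements of the same rank $k$ have disjoint windows.
Take two, belonging to candidates $g<i$.
Let the window of $g$ end at $u$ and that of $i$ begin at $t+1$; we show that $u\leq t$.
Up to its $k^\mathrm{th}$ postponement $g$ is in $L$ and is not the head, so by $(*)$ that postponement precedes the $k^\mathrm{th}$ postponement of $i$.
As it is not final, $g$ stays in $L$ for the rest of that round, with due date $u$.
If the $k^\mathrm{th}$ postponement of $i$ is in the same round, then its cause $h$ is $g$ or lies after $g$.
The only violation is $(h,i)$, so $u\leq\due(h)=t$.
Otherwise, the round ends with $u<\due(i)$, and since dates only increase, $u<t$.
This proves the claim.

Thus at most $n/2^k$ capped postponements have rank $k$, and there are at most $n$ in all.
At most $n$ postponements are final, and by Proposition~\ref{prop:exact} at most $n$ are exact.
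If $p(i)$ is the total number of times that $i$ is postponed, it follows that $\sum_i p(i)\leq 3n$.
Now add the ranks of each kind.
\begin{itemize}
\item The capped postponements contribute at most $\sum_{k\geq 1}kn/2^k=2n$.
\item The final postponement of $i$ has rank $p(i)$, so these contribute at most $3n$.
\item An exact postponement caused by $h$ has rank at most $p(h)$, by $(*)$, since $h$ has not been the head.
Each $h$ causes at most one, so these contribute at most $3n$.
\end{itemize}
The total is at most $8n$.
\end{pf}

This completes the proof of Theorem~\ref{thm:isotonic}.

\section{Reduced Isotonic Regression}\label{sec:Reduced}

Now let the values be arbitrary.
We begin by pooling adjacent violators~\cite{Ayer}.
Read the points from left to right, making each a new block, and merge the last two blocks for as long as the mean of the earlier is at least that of the later.
There are fewer than $n$ merges, so this takes $O(n)$ time.
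The resulting blocks have strictly increasing means.
Let $g$ be the function equal on each block to its mean.

Every initial segment of a block has mean at least that of the block, or equivalently, every final segment has mean at most that of the block.
This is trivial for a single point.
Suppose it holds for blocks $A$ and $B$, with means $\alpha\geq\beta$, which are merged into a block with mean $\gamma\in[\beta,\alpha]$.
Wherever the new block is cut, either the left part is an initial segment of $A$, with mean at least $\alpha\geq\gamma$, or the right part is a final segment of $B$, with mean at most $\beta\leq\gamma$.
So it holds for the new block.

Hence the sums $R_i=\sum_{s\leq i}w_s(y_s-g(s))$ are nonnegative, and are zero at the end of each block.
For any function $f$,
\begin{equation}\label{eqn:identity}
\|y-f\|^2=\|y-g\|^2+\|g-f\|^2+2\sum_{i=1}^{n-1}R_i\,\bigl(f(i+1)-f(i)\bigr).
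\end{equation}
To see this, expand the square, obtaining the cross term $2\sum_i w_i(y_i-g(i))(g(i)-f(i))$.
The terms $w_i(y_i-g(i))\,g(i)$ sum to zero on each block, and summation by parts turns the remainder into the last term of~(\ref{eqn:identity}).

That term is nonnegative if $f$ is isotonic, a classical inequality~\cite{Barlow}.
So $g$ is the unique isotonic regression and the blocks are its $m$ pieces.
The term is zero if $f$ is constant on each piece, which gives a short proof of the result of Haiminen et al.~\cite{HGL}.

\begin{proposition}\label{prop:pieces}
For every isotonic $b$-step function $f$ there is an isotonic $b$-step function $f'$ which is constant on each piece and has no larger error.
\end{proposition}
\begin{pf}
In each piece choose a point at which $f$ is closest to $g$, and let $f'$ take that value of $f$ throughout the piece.
Then $f'$ is isotonic, takes at most $b$ values, and satisfies $\|g-f'\|\leq\|g-f\|$.
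By~(\ref{eqn:identity}), $\|y-f'\|^2=\|y-g\|^2+\|g-f'\|^2\leq\|y-f\|^2$.
\end{pf}

\begin{theorem}[Hardwick and Stout]\label{thm:main}
For $n$ weighted values whose isotonic regression has $m$ pieces, an optimal $L_2$ $b$-step reduced isotonic regression can be found deterministically in $O(n+bm\log m)$ time using rule~(\ref{eqn:full}), and in $O(n+bm)$ time using rule~(\ref{eqn:cap}).
\end{theorem}
\begin{pf}
Compute $g$, and return it if $b>m$.
Otherwise replace each piece by one point having its mean and total weight.
By Proposition~\ref{prop:pieces} we need only consider functions $f$ that are constant on pieces.
By~(\ref{eqn:identity}), the error of such a function is the fixed amount $\|y-g\|^2$ plus $\|g-f\|^2$, which is its error on the $m$ new points.
These points are isotonic, so Theorem~\ref{thm:isotonic} supplies the best isotonic $b$-step function on them.
Extending it to \inter{1}{n} takes $O(n)$ time.
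\end{pf}

For $b\leq m$ the algorithm reads $n$ values and fills in $bm$ entries of $\opt$, so under rule~(\ref{eqn:cap}) its time is $\Theta(n+bm)$, as stated in~\cite{HS}.

\section{Final Comments}

In~\cite{HS}, removing the logarithm requires a second algorithm together with a procedure that prepares a list of columns for every level.
Here it requires changing~(\ref{eqn:full}) to~(\ref{eqn:cap}), and the proof of correctness is unaffected.
The gain is in simplicity: a stage makes at most $12n$ tests ($8n$ in searches and one for each of at most $4n$ violations), and we make no claim that it is faster than SMAWK.

Several ingredients have precedents beyond~\cite{GG,HL}.
Discarding a candidate that is not needed before some position and is beaten from there on is also the basis of the column reduction in SMAWK, and the bound $n/2^k$ parallels the sizes of its levels.
Larmore and Schieber~\cite{LS} interleave such levels recursively so as to produce the minima in order.
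Doubling the reach of a search is familiar from Bentley and Yao~\cite{BY}.
In Algorithm~\ref{alg:list}, all that remains of the levels is one counter for each candidate.

The consequences noted in~\cite{HS} carry over.
The stages give optimal regressions for every number of steps up to $b$, and Theorem~\ref{thm:isotonic} solves weighted $k$-means clustering of sorted 1-dimensional data in $O(kn)$ time.
Moreover, Propositions~\ref{prop:correct}--\ref{prop:linear} use nothing about the costs except that they can be compared in constant time and that a candidate which overtakes an earlier one stays ahead.
They apply to any recurrence with these two properties.

\end{document}
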